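\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{algo}{Algorithm}

\newcommand{\Ot}{\widetilde{O}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Merge}{\mathrm{Merge}}
\newcommand{\Sort}{\mathrm{Sort}}

\title{How Fast Can Transactions Be Ordered Fairly?\\
\large A Dichotomy under SETH for a Fixed Number of Replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much computation does it take to order transactions fairly?
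Ramseyer and Goel showed that a streaming form of Ranked Pairs turns the votes
of $n$ replicas into an ordering that is minimally batch-order-fair at every
threshold at once. Their algorithm examines all pairs of concurrent
transactions. For every fixed $n$, and assuming the Strong Exponential Time
Hypothesis (SETH), we determine exactly which guarantees of this kind need
quadratic time.

For fixed $n$, an ordering of $m$ transactions that is fair at three vote
thresholds ($\lceil n/2\rceil$, $n$, and any one in between) can be found in
time $m\log^{O(n)}m$. Under SETH, fairness at two thresholds strictly in between
takes time $m^{2-o(1)}$, even with no faulty replicas and with free choice of
tiebreaking. Time $m^2\log^{O(n)}m$ suffices for all thresholds. In particular,
finding any one Ranked Pairs ranking takes near-linear time with at most five
voters and, under SETH, essentially quadratic time with any fixed number from six
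on. For fixed $n$ and bounded network delay, the dichotomy also holds for the
work per transaction of streaming algorithms.

Approximation helps only past a sharp boundary. For $\delta<1/8$, achieving
$(\gamma,\delta)$-minimal-batch-order-fairness for all $\gamma$ takes time
$m^{2-o(1)}$ under SETH, already with a constant number of replicas. For
$\delta>1/8$, a randomized algorithm achieves it for any number of replicas in
expected time $O(nm^{2-c})$, where $c>0$ depends only on $\delta$.
\end{abstract}

\section{Introduction}

The replicas of a state machine see transactions arrive in different orders, and
must settle on one order in which to execute them. Order-fair protocols
\cite{aequitas,themis,quick} ask each replica to vote with the order that it saw,
and constrain the output whenever a $\gamma$ fraction of the votes agree on a pair
of transactions. These constraints can form cycles, so some must be broken.

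Ramseyer and Goel \cite{rg} require a reason for every broken constraint. If a
$\gamma$ fraction put $a$ before $b$ and the output puts $b$ first, then the output
must contain a chain from $b$ to $a$ in which each link is supported by a
$\gamma-2\delta$ fraction. Earlier protocols commit to one $\gamma$. Ramseyer and
Goel show that Ranked Pairs \cite{tideman} meets the condition for all $\gamma$
together, with $\delta=0$ when no replica is faulty, and that it can be run on an
unbounded stream.

All of these protocols work on a graph with an entry for each pair of concurrent
transactions. The work per transaction therefore grows with the load, and recent
systems papers identify the processing of this graph as a limit on throughput
\cite{herring,flash}. Yet $n$ votes on $m$ transactions take only $nm$ words to
write down. An algorithm could avoid building the graph, and it is free to return
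whichever fair ordering is easiest to find. Ramseyer and Goel use this freedom to
obtain liveness. Can it also remove the quadratic cost?

We show that, with a fixed number of replicas, it can for a single threshold. For
all thresholds together it cannot, unless there are at most five replicas or the
Strong Exponential Time Hypothesis (SETH) is false.

\subsection{Our Results}

We describe a fairness guarantee by a set of intervals. The interval $[q,p]$ asks
that every reversed pair with at least $p$ votes be explained by a chain whose
links have at least $q$ votes. Our main result (Theorem~\ref{thm:main}) classifies
every such guarantee, for every fixed $n$. If two of the intervals are disjoint
and lie strictly between $\lceil n/2\rceil$ and $n$, then under SETH the optimal
running time is $m^{2\pm o(1)}$. In every other case it is near-linear.

For example, suppose that we want fairness at all thresholds, and allow each link
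to fall $s$ votes short of the pair that it overrules. The problem is near-linear
for $n\leq 4s+5$ and SETH-hard for $n\geq 4s+6$ (Corollary~\ref{cor:slack}). The
case $s=0$ is the guarantee of \cite{rg}, and is the same as finding a Ranked
Pairs ranking under any tiebreaking rule.

The lower bound (\S\ref{sec:lower}) uses the higher threshold to force the output
to respect a given acyclic graph, and the lower threshold to test whether every
source of that graph reaches every sink. The answer can be read from any fair
ordering in one scan. Under the nondeterministic version of SETH, the bound
survives even if an untrusted leader does the work and deterministic replicas only
check it (Corollary~\ref{cor:hint}).

The near-linear algorithm (\S\ref{sec:alg}) handles one arbitrary threshold by a
depth-first search. It adds unanimity because unanimity is transitive, and it adds
the threshold $\lceil n/2\rceil$ because every pair reaches that threshold in some
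direction. The lower bound shows that no other threshold can be added.

For fixed $n$, these bounds carry over to streams (Theorem~\ref{thm:stream}).
Suppose that the network delay is at most $\Delta$ and that at most $B$
transactions are sent per $\Delta$ time. The easy guarantees then need
polylogarithmic work per transaction, with delay $O(\Delta)$. The hard ones need
$B^{1-o(1)}$ work per transaction under SETH. We match this while keeping the
$O(n\Delta)$ delay of \cite{rg}.

The logarithmic factors above grow exponentially with $n$, so these algorithms are
not meant for large committees. One boundary, however, does not depend on $n$ being
fixed. Fairness for all $\gamma$ is SETH-hard for every $\delta<1/8$, and has a
randomized algorithm that is linear in $n$ and truly subquadratic in $m$ for every
$\delta>1/8$ (Corollary~\ref{cor:slack} and Theorem~\ref{thm:many}).

\section{Preliminaries and System Model}

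There are $n$ replicas and a set $V$ of $m$ transactions. Each replica submits a
\emph{vote}, which is a total order on $V$, given as a list. As in \cite{rg}, the
replicas have already agreed on the votes, and every vote eventually includes every
transaction. The set $V$ is finite except in \S\ref{sec:stream}. Throughout,
$h=\lceil n/2\rceil$.

\begin{definition}[Threshold Graphs]
For distinct $a,b\in V$, the \emph{weight} $W(a,b)$ is the number of votes that
put $a$ before $b$. The directed graph $G_k$ consists of the pairs $(a,b)$ with
$W(a,b)\geq k$.
\end{definition}

The graph $G_n$ is transitive and acyclic, and $G_h$ contains at least one of
$(a,b)$ and $(b,a)$ for all distinct $a,b$. Given an ordering $\pi$ of $V$, an edge
$(a,b)$ is \emph{forward} if $a$ precedes $b$ in $\pi$, and \emph{backward}
otherwise. A path is forward if all of its edges are.

Running times are for a word RAM. The notation $\Ot(\cdot)$ is used only for fixed
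$n$, and hides a factor $\log^{O(n)}m$ and constants that depend on $n$. Our lower
bounds rest on the following standard hypothesis.

\begin{hypothesis}[Orthogonal Vectors]\label{hyp:ov}
For no $\eps>0$ is there a bounded-error algorithm that, given sets $X$ and $Z$ of
$N$ vectors in $\{0,1\}^d$, decides in time $N^{2-\eps}d^{O(1)}$ whether some
$x\in X$ and $z\in Z$ have disjoint supports.
\end{hypothesis}

Williams \cite{williams} deterministically maps a CNF formula with $v$ variables
and $d$ clauses to such an instance with $N=2^{\lceil v/2\rceil}$, which has an
orthogonal pair exactly when the formula is satisfiable. Hypothesis~\ref{hyp:ov}
therefore follows from SETH \cite{ip}, which we take in its usual form for
randomized algorithms.

\section{Classifying Fairness Guarantees}

\subsection{Requirements}

\begin{definition}[Requirement]
A \emph{requirement} is an integer interval $[q,p]$ with $q\leq p$ and
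$n/2<p\leq n$. An ordering \emph{meets} it if, for every backward edge $(a,b)$ of
$G_p$, there is a forward path from $b$ to $a$ in $G_q$.
\end{definition}

Enlarging an interval weakens the requirement. When no replica is faulty, the
$(\gamma,\delta)$-minimal-batch-order-fairness of \cite{rg} is exactly the
requirement
\[
\big[\,\lceil(\gamma-2\delta)n\rceil,\ \lceil\gamma n\rceil\,\big].
\]
We say that an ordering has \emph{error $\delta$} if it meets this requirement for
all $\frac12<\gamma\leq1$.

All of our statements concern the reported votes. Faults are then accounted for as
in \cite{rg}, since $f$ lying replicas move any weight by at most $f$. In an
ordering with error $\delta$, every backward pair $(a,b)$ has a forward path from
$b$ to $a$ with weights at least $W(a,b)-2\delta n$. (If $W(a,b)\leq n/2$, take the
edge $(b,a)$.) Such an ordering thus has error $\delta+f/n$ with respect to the
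true arrival orders, for every $f$.

\begin{definition}
For a directed graph $H$ on $V$, an ordering is \emph{$H$-fair} if every backward
edge $(a,b)$ of $H$ has a forward path from $b$ to $a$ in $H$. We write
\emph{$k$-fair} for $G_k$-fair. An ordering $\pi'$ \emph{retains $H$ from} $\pi$ if
every edge of $H$ that is forward in $\pi$ is forward in $\pi'$.
\end{definition}

A $k$-fair ordering meets every requirement that contains $k$. An ordering is
$n$-fair exactly when $G_n$ has no backward edge.

\begin{observation}\label{obs:retain}
If $\pi$ is $H'$-fair, $H'\subseteq H$, and $\pi'$ retains $H$ from $\pi$, then
$\pi'$ is $H'$-fair.
\end{observation}
\begin{proof}
An edge of $H'$ that is backward in $\pi'$ is backward in $\pi$. Its forward path
in $\pi$ is still forward in $\pi'$.
\end{proof}

Ranked Pairs visits all pairs by decreasing weight, accepts each one that closes no
cycle of accepted pairs, and outputs the resulting order. The next fact is the
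``stack'' characterization of Zavist and Tideman \cite{zt}.

\begin{observation}\label{obs:stack}
An ordering is an output of Ranked Pairs for some tiebreaking rule if and only if
it is $k$-fair for all $k>n/2$.
\end{observation}
\begin{proof}
A rejected pair closes a cycle with accepted pairs of at least its weight, which
gives one direction. Conversely, in an ordering that is $k$-fair for all $k>n/2$,
every backward pair closes a cycle with forward pairs of at least its weight. Break
ties in favor of forward pairs. By induction, exactly the forward pairs are
accepted.
\end{proof}

\subsection{The Dichotomy}

\begin{definition}[Split]
A requirement $[q,p]$ is \emph{interior} if $h<q$ and $p<n$. A set of requirements
is \emph{split} if it contains two disjoint interior requirements.
\end{definition}

\begin{theorem}\label{thm:main}
Fix $n$ and a set $\R$ of requirements, and consider the problem of finding an
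ordering that meets all of $\R$.
\begin{enumerate}
\item If $\R$ is not split, the problem has a deterministic $\Ot(m)$-time
algorithm.
\item If $\R$ is split, it has a deterministic $\Ot(m^2)$-time algorithm. Under
Hypothesis~\ref{hyp:ov}, it has no bounded-error $O(m^{2-\eps})$-time algorithm for
any $\eps>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
A requirement that is not interior contains $h$ or $n$. If $\R$ is not split, its
interior requirements are pairwise intersecting intervals, so all contain some
integer $\theta\in[h,n]$. An ordering that is $h$-fair, $\theta$-fair and $n$-fair
then meets $\R$, and Theorem~\ref{thm:three} finds one. The second part is
Theorem~\ref{thm:all} together with Theorem~\ref{thm:lower}.
\end{proof}

Call a problem \emph{easy} or \emph{hard} according to whether it falls in the
first or the second case.

\begin{corollary}\label{cor:slack}
Fix $n$.
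\begin{enumerate}
\item If $s=2\delta n$ is a nonnegative integer, then finding an ordering with
error $\delta$ is easy for $n\leq4s+5$ and hard for $n\geq4s+6$.
\item Finding an output of Ranked Pairs, with free choice of tiebreaking, is easy
for $n\leq5$ and hard for $n\geq6$.
\item Finding an ordering with error $\delta$ is easy if $\delta\geq1/8$. It is
hard if $0\leq\delta<1/8$ and $n\geq6/(1-8\delta)$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (1), the requirements are the intervals $[p-s,p]$, and the interior ones have
$h+s+1\leq p\leq n-1$. Two of these are disjoint exactly when $h+s+1<n-1-s$, that
is, when $\lfloor n/2\rfloor\geq2s+3$. Part (2) is the case $s=0$, by
Observation~\ref{obs:stack}.

If $\delta\geq1/8$, the requirement for $\gamma$ contains $h$ when $\gamma\leq3/4$,
and contains $\lceil3n/4\rceil$ otherwise. So no two interior requirements are
disjoint. If $\delta<1/8$, the values $\gamma=p/n$ give the intervals $[p-s,p]$ with
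$s=\lfloor2\delta n\rfloor$, and $n\geq8\delta n+6\geq4s+6$.
\end{proof}

\subsection{Comparison to Prior Work}

The guarantee of Ramseyer and Goel holds for every number of faults, including
zero. Any algorithm that offers it must therefore solve the problem in
Corollary~\ref{cor:slack}(2). They also consider rounding the normalized weights to
multiples of $1/k$, with a stated error of $1/(2k)$. By
Corollary~\ref{cor:slack}(3), that level of accuracy is easy for $k\leq4$, and hard
for $k\geq5$ once $n\geq30$.

As shown in \cite{rg}, Aequitas \cite{aequitas} offers
$(\gamma,f/n)$-minimal-batch-order-fairness for one chosen pair $(\gamma,f)$. With
complete votes this follows from $\theta$-fairness for
$\theta=\lceil\gamma n\rceil-f$, which is easy. So for fixed $n\geq6$, and under
SETH, the step from one threshold to all thresholds is what makes quadratic time
necessary.

\section{A Conditional Quadratic Lower Bound}\label{sec:lower}

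Let $[q_1,p_1]$ and $[q_2,p_2]$ be interior requirements with $p_1<q_2$, and put
$k=p_1$. Then $h+1\leq k\leq n-2$, and an ordering that meets both also meets the
weaker requirements
\begin{equation}\label{eq:two}
[h+1,\,k]\qquad\text{and}\qquad[k+1,\,n-1].
\end{equation}
Put $L=\lfloor n/2\rfloor$ and $r=k-L$. Then $L\geq3$ and $1\leq r\leq L-1$.

We reduce from the following question. Given an acyclic directed graph $D_0$, a set
$X$ of sources, and a disjoint set $Z$ of sinks, does every $x\in X$ reach every
$z\in Z$?

\subsection{From a Graph to Votes}

Add a new vertex $x^-$ and an edge $(x^-,x)$ for each $x\in X$. Add a new vertex
$z^+$ and an edge $(z,z^+)$ for each $z\in Z$. Then replace every edge, old or new,
by a directed path of $L$ edges, labeled $1,\ldots,L$ in order. Call the resulting
acyclic graph $D$. Its vertices are the transactions.

The path from $x^-$ to $x$ is an \emph{$X$-stem}, and the path from $z$ to $z^+$ is
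a \emph{$Z$-stem}. Stems include their endpoints. A \emph{return pair} is a pair
$(u,v)$ with $u$ on a $Z$-stem and $v$ on an $X$-stem.

For $1\leq t\leq L$, let $D_t$ be $D$ without the edges labeled $t$. This cuts every
subdivided edge once, so $D_t$ has three kinds of connected component:
\begin{itemize}
\item for each $x\in X$, an \emph{initial piece}, which is a path starting at $x^-$;
\item for each $z\in Z$, a \emph{final piece}, which is a path ending at $z^+$;
\item for each vertex $v$ of $D_0$, a \emph{spider}, made of paths that enter $v$
and paths that leave $v$, which are otherwise disjoint.
\end{itemize}
Define a partial order $Q_t$ on the transactions. For $t>r$, it is reachability in
$D_t$. For $t\leq r$, we additionally put every vertex of every final piece before
every vertex of every initial piece.

\begin{lemma}\label{lem:twovotes}
For each $t$, one can construct in linear time two votes such that $u$ precedes $v$
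in both if and only if $u$ precedes $v$ in $Q_t$.
\end{lemma}
\begin{proof}
Suppose that the pairs of lists $(A,A')$ and $(C,C')$ represent partial orders on
disjoint sets in this sense. Then $(AC,A'C')$ represents their \emph{series}
composition, in which the first set precedes the second. The pair $(AC,C'A')$
represents their \emph{parallel} composition, in which the sets are incomparable.

A path is a series composition of single vertices. A spider is the series
composition of its entering paths (in parallel), its center, and its leaving paths
(in parallel). For $t>r$, the order $Q_t$ is the parallel composition of all
components. For $t\leq r$, compose the final pieces (in parallel) in series with the
initial pieces (in parallel), and put the result in parallel with the spiders. With
linked lists, each composition takes constant time.
\end{proof}

These pairs give $2L$ votes. If $n$ is odd, the last vote is a topological order of
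$D$ that lists the $X$-stems first and the $Z$-stems last. One exists because $X$
consists of sources and $Z$ of sinks.

\begin{lemma}\label{lem:weights}
These $n$ votes have the following properties.
\begin{enumerate}
\item Every edge of $D$ has weight at least $n-1$.
\item Every return pair has weight at most $k$, and $W(z^+,x^-)=k$ for all $x\in X$
and $z\in Z$.
\item If $W(u,v)>h$, then $u$ reaches $v$ in $D$ or $(u,v)$ is a return pair.
\end{enumerate}
\end{lemma}

For example, with six replicas the edges of $D$ get five votes, the pairs
$(z^+,x^-)$ get four, and unrelated pairs are tied.

\begin{proof}
The two votes for $Q_t$ contribute $2$ to $W(u,v)$ if $u$ precedes $v$ in $Q_t$.
They contribute $1$ if the two are incomparable, and $0$ otherwise.

(1) An edge with label $t$ receives $2$ from each of the other $L-1$ orders. Its
endpoints lie in different components of $D_t$, at least one of them a spider, so it
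receives $1$ from $Q_t$. It also receives the last vote when $n$ is odd.

(2) The members of a return pair lie in different components of every $D_t$. The
pair thus receives exactly $1$ from each $t>r$, at most $2$ from each $t\leq r$, and
nothing from the last vote when $n$ is odd. The total is at most $(L-r)+2r=k$.
Equality holds for $(z^+,x^-)$, since $z^+$ always lies in a final piece and $x^-$
in an initial piece.

(3) If neither conclusion holds, then $u$ precedes $v$ in no $Q_t$. Hence
$W(u,v)\leq L+(n-2L)=h$.
\end{proof}

\subsection{Reading the Answer from the Output}

\begin{lemma}\label{lem:decode}
Let $\pi$ be any ordering that meets both requirements in \eqref{eq:two}. Then every
$x\in X$ reaches every $z\in Z$ in $D_0$ if and only if $\pi$ puts all vertices of
$X$-stems before all vertices of $Z$-stems.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:weights}(2) and (3), every edge $(u,v)$ of $G_{k+1}$ has $u$
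reaching $v$ in $D$. Suppose that an edge $(a,b)$ of $D$ were backward. It lies in
$G_{n-1}$, so there would be a path from $b$ to $a$ in $G_{k+1}$, and hence a cycle
in $D$. Thus $\pi$ is a topological order of $D$.

If every $x$ reaches every $z$, then every vertex of an $X$-stem reaches every
vertex of a $Z$-stem in $D$, and so precedes it in $\pi$.

Conversely, suppose that the $X$-stems precede the $Z$-stems, so that every return
pair is backward. Fix $x$ and $z$. The pair $(z^+,x^-)$ is a backward edge of $G_k$,
so there is a forward path from $x^-$ to $z^+$ in $G_{h+1}$. Being forward, this
path uses no return pair. By Lemma~\ref{lem:weights}(3), $x^-$ reaches $z^+$ in $D$.
Hence $x$ reaches $z$ in $D_0$.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $n$ and a split set $\R$. If a bounded-error algorithm finds an ordering that
meets $\R$ in time $O(m^{2-\eps})$, for some $0<\eps\leq1$, then Orthogonal Vectors
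can be decided with bounded error in time $O((Nd)^{2-\eps})$.
\end{theorem}
\begin{proof}
We use the usual graph of an Orthogonal Vectors instance (see \cite{rv}). Let $D_0$
have a source for each $x\in X$, a sink for each $z\in Z$, and a vertex for each
coordinate $j$. It has an edge $(x,j)$ when $x_j=1$, and an edge $(j,z)$ when
$z_j=1$. Then $x$ reaches $z$ exactly when the two vectors are not orthogonal.

The votes above have $m=O(Nd)$ transactions and are built in time $O(Nd)$. Run the
algorithm, and test the condition of Lemma~\ref{lem:decode} in one scan of its
output.
\end{proof}

A protocol might let a leader compute the ordering and send it to the replicas with
a certificate. The Nondeterministic SETH (NSETH) \cite{nseth} states that for every
$\eps>0$ there is a clause width for which unsatisfiability of CNF formulas on $v$
variables cannot be certified in nondeterministic time $O(2^{(1-\eps)v})$.

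\begin{corollary}\label{cor:hint}
Assume NSETH, and fix $n$, a split set $\R$, and $\eps>0$. No deterministic
$O(m^{2-\eps})$-time procedure, given the votes and a hint, has both of the
following properties. On every hint it either rejects or outputs an ordering that
meets $\R$. For every set of votes, some hint is not rejected.
\end{corollary}
\begin{proof}
We may assume $\eps\leq1$. Map a formula to vectors as in \cite{williams}, and then
to votes. Guess the hint, run the procedure, and accept if it outputs an ordering
with the $X$-stems before the $Z$-stems. By Lemma~\ref{lem:decode}, this certifies
unsatisfiability. It takes time $2^{(1-\eps/2)v}v^{O(1)}$ for every fixed clause
width.
\end{proof}

The corollary does not apply to randomized or cryptographic proof systems.

\section{Matching Algorithms}\label{sec:alg}

\subsection{Compressing the Threshold Graphs}

A \emph{biclique} is a set of pairs $A\times A'$, stored as its left side $A$ and
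its right side $A'$. The next lemma is standard multidimensional divide-and-conquer
\cite{bentley}.

\begin{lemma}\label{lem:cover}
Let $\ell=\lceil\log_2m\rceil$. Given $d\geq1$ total orders on $m$ elements, as
tables of ranks, the pairs $(a,b)$ with $a$ before $b$ in all $d$ orders can be
partitioned into bicliques in time $O(m\binom{\ell+d}{d})$. Each element lies in at
most $2\binom{\ell+d}{d}$ of them.
\end{lemma}
\begin{proof}
A call $(A,A',d)$ handles the pairs of $A\times A'$ that agree with the first $d$
orders. We start from $A=A'=V$. If $|A\cup A'|\leq1$, stop. If $d=0$, output
$A\times A'$. Otherwise split $A\cup A'$ at its median in order $d$. Recurse on each
half with $d$ orders. Also recurse, with $d-1$ orders, on the part of $A$ in the
lower half and the part of $A'$ in the upper half.

Each wanted pair passes to exactly one subcall. Each element passes to at most one
of the first two subcalls, and possibly to the third. The number of calls that
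contain a given element therefore obeys
$c(\ell,d)\leq1+c(\ell-1,d)+c(\ell,d-1)$, with $c=1$ when $\ell=0$ or $d=0$. This
gives $c(\ell,d)\leq2\binom{\ell+d}{d}-1$. Each call takes linear time apart from
its subcalls.
\end{proof}

\begin{lemma}\label{lem:ds}
Fix $n$ and $1\leq k\leq n$. Let $H$ be $G_k$, or the set of forward edges of $G_k$
in a given ordering. After $\Ot(m)$ preprocessing, we can do either of the
following.
\begin{enumerate}
\item Maintain a set $U$ under insertions and deletions, and find an in-neighbor of
a given vertex in $U$ or report that there is none, in time $\Ot(1)$ per operation.
\item Delete vertices one at a time, and report each vertex as soon as it has no
undeleted in-neighbor, in total time $\Ot(m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:cover} to every set of $k$ votes, together with the given
ordering if there is one. This writes $H$ as a union of bicliques, with each vertex
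in $\Ot(1)$ of them. For (1), keep a linked list of $A\cap U$ for each biclique
$A\times A'$. For (2), count the undeleted members of each left side. For each
vertex, count the bicliques that have it on the right and whose left side is not yet
exhausted.
\end{proof}

\subsection{Three Thresholds in Near-Linear Time}

Fix an integer $\theta\in[h,n]$ and let $H=G_\theta$. Call a transaction
\emph{available} if it has not been output but all of its in-neighbors in $G_n$ have
been. An available transaction stays available until it is output.

\begin{algo}[Search]\label{alg:search}
Start with an empty stack. Until every transaction is output, repeat the first step
that applies.
\begin{enumerate}
\item If the stack is empty, push any available transaction, called the
\emph{root}.
\item If the top of the stack has an in-neighbor in $H$ that is available and not on
the stack, push that in-neighbor.
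\item Otherwise, pop the top of the stack and output it.
\end{enumerate}
\end{algo}

The search ignores in-neighbors that are not yet available. This is safe because
each of them is represented by an available one.

\begin{lemma}\label{lem:search}
Algorithm~\ref{alg:search} runs in time $\Ot(m)$, and its output is $n$-fair and
$\theta$-fair.
\end{lemma}
\begin{proof}
Since $G_n$ is acyclic, a root can always be found. Only available transactions are
output, so $G_n$ has no backward edge.

Let $(a,b)$ be a backward edge of $H$, and consider the moment just before $b$ is
popped. Then $a$ has not been output. As $G_n$ is transitive and acyclic, there is an
available $a'$ with $a'=a$ or $(a',a)\in G_n$. Every vote with $a$ before $b$ has
$a'$ before $b$. Hence $a'\neq b$ and $(a',b)\in H$. Step 2 does not apply, so $a'$
is on the stack.

Read from the top down, the stack is a path in $H$ whose vertices are output in that
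order. This gives a forward path from $b$ to $a'$. If $a'\neq a$, extend it by the
forward edge $(a',a)\in G_n\subseteq H$.

There are $2m$ steps. Lemma~\ref{lem:ds}(2) for $G_n$ tracks availability.
Lemma~\ref{lem:ds}(1) for $H$ implements step 2, with $U$ the set of available
transactions that are not on the stack.
\end{proof}

An ordering in which each transaction has an edge of $G_h$ to the next is $h$-fair.
We produce such an ordering by a merge sort that keeps the forward edges of $H$.

\begin{algo}[Merge]\label{alg:merge}
The input is two vertex-disjoint paths $P$ and $Q$ in $G_h$, given as lists. While
both are nonempty, let $u$ and $v$ be their respective first elements.
\begin{enumerate}
\item If $W(u,v)\geq h$, or if $v$ has an in-neighbor in $H$ that is still in $P$,
move $u$ to the output.
\item Otherwise, move $v$ to the output.
\end{enumerate}
Finally, append whatever remains.
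\end{algo}

\begin{lemma}\label{lem:merge}
For any $H\subseteq G_h$, the list $\Merge(P,Q)$ is a path in $G_h$. It preserves the
orders of $P$ and $Q$, and every edge of $H$ from $P$ to $Q$ is forward in it.
\end{lemma}
\begin{proof}
An element of $Q$ is output only when it has no $H$-in-neighbor left in $P$. This
gives the claim about $H$, and the orders of $P$ and $Q$ are clearly preserved.

Consider two consecutive outputs. If they come from the same list, they were
consecutive there. If $v\in Q$ is followed by $u\in P$, then step 2 was applied to
$u$ and $v$. So $W(u,v)<h$, and $(v,u)\in G_h$.

If $u\in P$ is followed by $v\in Q$, then step 1 was applied to $u$ and $v$. Either
$(u,v)\in G_h$, or $v$ had an $H$-in-neighbor in $P$ at that time. In the second case
$v$ has none once $u$ is removed, so that in-neighbor is $u$. Then
$(u,v)\in H\subseteq G_h$.
\end{proof}

Let $\Sort(\pi)$ be $\pi$ if $\pi$ has at most one element. Otherwise let it be
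$\Merge(\Sort(\pi_1),\Sort(\pi_2))$, where $\pi_1$ and $\pi_2$ are the first and
second halves of $\pi$. By Lemma~\ref{lem:merge} and induction, $\Sort(\pi)$ is a
path in $G_h$ that retains $H$ from $\pi$.

\begin{theorem}\label{thm:three}
For fixed $n$ and any integer $\theta\in[h,n]$, an ordering that is $h$-fair,
$\theta$-fair and $n$-fair can be found deterministically in time $\Ot(m)$.
\end{theorem}
\begin{proof}
Apply $\Sort$ to the output of Algorithm~\ref{alg:search}. The result is $h$-fair,
and it remains $\theta$-fair and $n$-fair by Observation~\ref{obs:retain}. Each merge
takes time $\Ot(|P|+|Q|)$, by Lemma~\ref{lem:ds}(1) applied to $P\cup Q$.
\end{proof}

\subsection{All Thresholds in Near-Quadratic Time}

We treat one threshold at a time, with one graph search per transaction.

\begin{algo}[Pass at threshold $k$]\label{alg:pass}
Start with an empty list $M$. For each transaction $v$ of the input ordering, in
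order:
\begin{enumerate}
\item Append $v$ to $M$.
\item Let $A$ consist of $v$ and all elements with a path to $v$ in $G_k$ that is
forward in $M$.
\item Move $A$ to the front of $M$, preserving the order within $A$ and within its
complement.
\end{enumerate}
Output $M$.
\end{algo}

\begin{lemma}\label{lem:pass}
In Algorithm~\ref{alg:pass}, an edge of $G_k$ that is forward in $M$ stays forward.
After each iteration, $M$ is a $k$-fair ordering of the transactions read so far, and
retains $G_k$ from the input ordering on those transactions.
\end{lemma}
\begin{proof}
Step 3 could reverse a forward edge $(a,b)$ only if $b\in A$ and $a\notin A$. The
definition of $A$ rules this out for edges of $G_k$. An edge that is forward in the
input is forward in $M$ when its head is appended, and so is retained.

For fairness, use induction. A backward edge between older transactions was already
backward, and keeps its forward path. Edges into $v$ are forward. An edge $(v,u)$ is
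backward after step 3 only if $u\in A$, and then there is a forward path from $u$ to
$v$.
\end{proof}

\begin{theorem}\label{thm:all}
For fixed $n$, an ordering that is $k$-fair for all $h\leq k\leq n$, and hence meets
every requirement, can be found deterministically in time $\Ot(m^2)$.
\end{theorem}
\begin{proof}
Start from any ordering and apply passes at $k=n,n-1,\ldots,h$. By
Lemma~\ref{lem:pass} and Observation~\ref{obs:retain}, each pass achieves fairness at
its own threshold and preserves it at all higher ones.

To compute $A$, rebuild the structure of Lemma~\ref{lem:ds}(1) for the forward edges
in $M$, and search from $v$ along in-edges, with $U$ the set of undiscovered
elements. This takes time $\Ot(|M|)$, and there are at most $nm$ iterations in all.
\end{proof}

\section{Streaming and Liveness}\label{sec:stream}

Now the votes grow over time, one entry at a time, and the stream may be finite or
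infinite. A streaming algorithm appends to its output as it reads the votes. Like
the live algorithm of \cite{rg}, it may keep state. It is \emph{live} if it
eventually outputs every transaction of every stream. Its \emph{amortized cost} is at
most $c$ if its total running time never exceeds $c$ times the number of transactions
seen. Its \emph{delay} is the time from the sending of a transaction to its output,
not counting local computation.

\begin{assumption}[Bounded Delay and Load]\label{ass:net}
A transaction sent at time $t$ enters each vote at some time in $[t,t+\Delta]$. At
most $B$ transactions are sent in any closed interval of length $\Delta$.
\end{assumption}

The first part is the network assumption of \cite{rg}. Our algorithms need to know
neither $\Delta$ nor $B$. In this section, $\Ot(\cdot)$ hides powers of $\log B$.

\subsection{Cutting the Stream into Blocks}

Divide the entries into rounds, and let the \emph{block} $V_i$ consist of the
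transactions that first appear in round $i$. Round 1 is the first entry. Round $i+1$
lasts until every transaction of $V_i$ is in every vote, which may be true at once.
When it ends, all weights within $V_{\leq i}$ are known, and we \emph{release} $V_i$
to the algorithm.

\begin{lemma}\label{lem:blocks}
The blocks have the following properties.
\begin{enumerate}
\item If $a\in V_i$ and $b\in V_{\geq i+2}$, then $(a,b)\in G_n$.
\item The order of first appearance is $n$-fair. In particular, no edge of $G_n$
leads from a block to an earlier block.
\item Under Assumption~\ref{ass:net}, each round lasts at most $\Delta$, and
$|V_i|\leq2B$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) At the end of round $i+1$, every vote contains $a$ and none contains $b$.
(2) If $a$ appears first, then the first vote to contain $a$ puts it before $b$.
(3) All of $V_i$ has been sent when round $i+1$ begins, so that round lasts at most
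$\Delta$. The members of a block are thus sent within an interval of length
$2\Delta$.
\end{proof}

If a round ends with an empty block, then every transaction seen so far precedes
every later one in all votes. In that case we release empty blocks until the
algorithm has output everything, and restart at the next entry. Concatenating the
outputs preserves $k$-fairness for every $k\geq1$, so it is enough to analyze one
run.

If an algorithm always outputs $V_i$ by the release of $V_{i+j}$, then its delay is
at most $(j+3)\Delta$. Indeed, a member of $V_i$ first appears within $\Delta$ of
being sent, and is output by the end of round $i+j+1$.

\subsection{The Cost per Transaction}

\begin{theorem}\label{thm:stream}
Fix $n$ and a set $\R$ of requirements, and suppose that Assumption~\ref{ass:net}
holds.
\begin{enumerate}
\item If $\R$ is not split, a deterministic streaming algorithm meets $\R$ with
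amortized cost $\Ot(1)$ and delay at most $6\Delta$.
\item For every $\R$, a deterministic streaming algorithm meets $\R$ with amortized
cost $\Ot(B)$ and delay $O(n\Delta)$.
\item If $\R$ is split, then under Hypothesis~\ref{hyp:ov} no live algorithm meets
$\R$ with amortized cost $O(B^{1-\eps})$ for any $\eps>0$, whatever its delay.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Choose $\theta$ as in Theorem~\ref{thm:main}, and let $H=G_\theta$. Phase $i$
takes place when $V_{i+1}$ is released. It runs Algorithm~\ref{alg:search} on what
remains of $V_i\cup V_{i+1}$, takes its roots from $V_i$, and stops when $V_i$ is
exhausted. The stack is then empty, since a root is popped last. Let
$S_i\subseteq V_i\cup V_{i+1}$ be the list that the phase produces, and let
$\pi=S_1S_2\cdots$.

By Lemma~\ref{lem:blocks}(2), a root in $V_i$ can always be found, and $\pi$ is
$n$-fair. Let $(a,b)$ be a backward edge of $H$ with $b\in S_i$. If
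$a\in V_i\cup V_{i+1}$, the proof of Lemma~\ref{lem:search} gives a forward path from
$b$ to $a$. Otherwise $a\in V_{\geq i+2}$. The stack then gives a forward path from
$b$ to its root, and Lemma~\ref{lem:blocks}(1) gives a forward edge from the root to
$a$. So $\pi$ is $\theta$-fair.

Let $M_0$ be empty, and let $M_i=\Merge(M_{i-1},\Sort(S_i))$. By
Lemma~\ref{lem:merge}, $M_i$ is a path in $G_h$ that retains $H$ from
$S_1\cdots S_i$. Let $F_i$ be the shortest prefix of $M_i$ that contains
$S_1,\ldots,S_{i-2}$. If $F_i$ is nonempty, its last element lies in $V_{\leq i-1}$,
and so has an edge of $G_n\subseteq H$ to every member of every $S_j$ with $j>i$.
Every later merge therefore begins by copying $F_i$.

After phase $i$ we may thus extend the output to $F_i$ and omit $F_i$ from later
merges. The resulting ordering is a path in $G_h$ and retains $H$ from $\pi$, so it
is $h$-fair, $\theta$-fair and $n$-fair. Each transaction takes part in $O(1)$
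phases, and each phase handles $O(B)$ transactions in near-linear time. The block
$V_i$ is output by phase $i+2$, at the release of $V_{i+3}$.

(2) Connect the passes at $k=n,\ldots,h$ in a pipeline. Feed each released block to
the first pass in order of first appearance. By Lemmas~\ref{lem:blocks}(2)
and~\ref{lem:pass}, no list of any pass has a backward edge of $G_n$.

Suppose that a pass has read all of $V_{\leq i+1}$, and let $F$ be the shortest prefix
of its list that contains $V_{\leq i-1}$. By Lemma~\ref{lem:blocks}(1),
$F\subseteq V_{\leq i}$. Every later input $v$ lies in $V_{\geq i+2}$, so every member
of $F$ has an edge of $G_n$ to $v$. Hence $F\subseteq A$ in every later iteration,
and $F$ never moves. A forward path that starts outside $F$ never enters it. The pass
can therefore emit $F$ and forget it, without changing any later decision.

By induction, after the release of $V_j$ the $t$th pass has emitted $V_{\leq j-2t}$.
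The delay is thus $O(n\Delta)$, each stored list has size $O(nB)$, and each
transaction causes at most $n$ iterations of cost $\Ot(B)$. Forward edges of $G_k$
stay forward, so Lemma~\ref{lem:pass} applies to the whole ordering emitted by the
pass at $k$. Fairness follows as in Theorem~\ref{thm:all}.

(3) Any set of votes on $m$ transactions can arise when all $m$ are sent at one
moment, with $B=m$. Simulating the algorithm on that stream would take time
$O(m^{2-\eps})$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\section{Trading Accuracy for Speed with Many Replicas}

We return to finite inputs, and no longer fix $n$. Every error $\delta<1/8$ remains
hard, by Corollary~\ref{cor:slack}(3). For $\delta>1/8$ there is room to find the
heavy edges by sampling replicas, in the manner of locality-sensitive hashing
\cite{im}.

\begin{theorem}\label{thm:many}
For every $\delta>1/8$ there are $c>0$ and a randomized algorithm that, for all $n$
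and $m\geq2$, runs in expected time $O(nm^{2-c})$ and outputs an ordering with error
$\delta$ with probability at least $1-1/m$. Both $c$ and the implied constant depend
only on $\delta$.
\end{theorem}
\begin{proof}
We may assume $\delta<1/4$. Put $\alpha=\frac12+2\delta$ and $\beta=1-2\delta$, so
that $\frac12<\beta<\alpha<1$. Let $\ell=\lceil\log_2m\rceil$,
$d=\lceil\ell/20\rceil$, and $T=\lceil3\alpha^{-d}\ln m\rceil$.

\emph{Sampling.} In each of $T$ independent trials, sample $d$ votes uniformly with
replacement and apply Lemma~\ref{lem:cover}. Let $H$ consist of the pairs that lie in
some biclique and have weight at least $\beta n$. Then $H\subseteq G_h$. A pair of
weight at least $\alpha n$ is missed with probability at most
$(1-\alpha^d)^T\leq m^{-3}$. So with probability at least $1-1/m$, all such pairs lie
in $H$.

\emph{Ordering.} Run Algorithm~\ref{alg:search} on $H$, treating every transaction
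not yet output as available. The proof of Lemma~\ref{lem:search}, with $a'=a$, shows
that the result is $H$-fair. Applying $\Sort$ gives an $H$-fair ordering that is a
path in $G_h$. For $\gamma\leq\alpha$, this path supplies the required chains, since
$(\gamma-2\delta)n\leq n/2$. For $\gamma>\alpha$, $H$-fairness supplies them whenever
the sampling succeeds, since $\gamma-2\delta\leq\beta$.

\emph{Running time.} We have $\alpha^{-d}\leq2^d$ and
$\binom{\ell+d}{d}\leq(21e)^d\leq2^{6d}$. The total size of the bicliques, and the
time to build them, are therefore at most
\[
S=O(m\,2^{7d}\log m)=O(m^{1.35}\log m).
\]
A \emph{false entry} is an occurrence in a biclique of a pair of weight less than
$\beta n$. Each trial covers a pair at most once, so the number $\Phi$ of false
entries satisfies
\[
\mathbb{E}[\Phi]\leq Tm^2\beta^d=O(m^{2-c'}\log m),
\qquad c'=\tfrac1{20}\log_2(\alpha/\beta)\in(0,\tfrac1{20}).
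\]

Both algorithms now only ask for an $H$-in-neighbor of a vertex $v$ in a set $U$ that
shrinks. In the search, $U$ holds the transactions never pushed. In a merge, it holds
what remains of $P$. Store $A\cap U$ in a balanced search tree for each biclique
$A\times A'$. Give each $v$ a cursor that moves through these trees, over all
bicliques with $v\in A'$.

A query resumes from the cursor, finds the next undeleted candidate, and computes its
weight in time $O(n)$. If the entry is false, the cursor passes it for good.
Otherwise the query returns it. Each move thus passes a false entry, finishes a
biclique, or answers a query. The total time for $O(m)$ queries and all deletions is
$O((S+\Phi)(n+\log m))$.

This bounds the search. For each of the $O(\log m)$ levels of $\Sort$, divide every
biclique among the merges of that level, keeping $(A\cap P)\times(A'\cap Q)$ for the
merge of $P$ and $Q$. This increases neither the total size nor the number of false
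entries, so the same bound holds per level. Any $c<c'$ works.
\end{proof}

\section{Related Work}

\subsection{Order-Fairness}

Batch-order-fairness is due to Kelkar et al.\ \cite{aequitas}, and was developed
further in \cite{themis,quick}. The minimality condition, the goal of serving every
threshold at once, and the streaming model all come from Ramseyer and Goel \cite{rg},
whose paper is the closest to this one. Their algorithm reuses earlier decisions, so
that its marginal work depends on the new edges of the ordering graph, and it decides
those edges by path searches. They give no lower bound on computation. Vafadar and
Khabbazian \cite{condorcet} use Ranked Pairs within batches. Kiayias, Leonardos and
Shen \cite{kls} prove NP-hardness for a different objective, namely minimizing the
distance between unfairly ordered transactions.

Putnik and Decouchant \cite{herring} find that computing pairwise weights dominates
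the cost of a fairness layer, and parallelize that step. He et al.\ \cite{flash}
speed up cycle resolution, and note that their method stays quadratic because it
works on the pairwise matrix. Our results say when that matrix can be avoided
asymptotically. Such systems must also cope with incomplete votes, which our model
leaves to the communication layer.

\subsection{Social Choice}

Ranked Pairs is due to Tideman \cite{tideman}. Deciding whether a \emph{given}
candidate wins under some tiebreaking rule is NP-complete \cite{bf}, even with eight
voters \cite{kmaj}. That does not bound the time to find \emph{some} outcome, which is
the task here. Our votes cancel in pairs, an idea that goes back to McGarvey
\cite{mcgarvey}. Assembling hard instances from a few two-voter pieces follows
Bachmeier et al.\ \cite{kmaj}, and those pieces are the two-dimensional orders of
Dushnik and Miller \cite{dm}.

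Sornat, Vassilevska Williams and Xu \cite{svx} introduced fine-grained complexity to
voting. Their conditional lower bounds concern the weighted majority graph and the
Schulze method, with about as many voters as candidates. Ours needs only six voters,
and applies to every rule that offers the fairness guarantee.

\subsection{Graph Algorithms}

Speeding up graph algorithms by biclique compression is due to Feder and Motwani
\cite{fm}. Algorithm~\ref{alg:search} combines depth-first search \cite{tarjan} with
Kahn's topological sort \cite{kahn}. The link between sorting and Hamiltonian paths in
tournaments is classical \cite{bn}, and the local Kemenization of Dwork et al.\
\cite{dkns} turns an ordering into such a path while keeping its forward majority
edges. Algorithm~\ref{alg:merge} is a merge step with a similar property. The
rearrangement in Algorithm~\ref{alg:pass} resembles the one used to maintain
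topological orders in \cite{mnr}.

\section{Conclusion}

For a fixed number of replicas, fairness at one threshold takes near-linear time, and
the thresholds $\lceil n/2\rceil$ and $n$ can be added within the same bound. Under
SETH, no guarantee of this form that needs two intermediate thresholds can be met in
truly subquadratic time. This includes the guarantee of Ramseyer and Goel from six
replicas on, and its relaxation to any error below $1/8$ once there are enough
replicas.

Several questions remain. What is the optimal running time for exact fairness when $n$
grows with $m$? Is error exactly $1/8$ achievable in subquadratic time for every $n$?
Our hard instances also rely on carefully arranged arrival orders. Under which models
of random network delay can every threshold be served in near-linear time?

\begin{thebibliography}{99}\small

\bibitem{kmaj} G.~Bachmeier, F.~Brandt, C.~Geist, P.~Harrenstein, K.~Kardel,
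D.~Peters, and H.~G. Seedig. $k$-majority digraphs and the hardness of voting with a
constant number of voters. \emph{J. Comput. Syst. Sci.}, 2019. arXiv:1704.06304.

\bibitem{bn} A.~Bar-Noy and J.~Naor. Sorting, minimal feedback sets, and Hamilton
paths in tournaments. \emph{SIAM J. Discrete Math.}, 1990.

\bibitem{bentley} J.~L. Bentley. Multidimensional divide-and-conquer.
\emph{Commun. ACM}, 1980.

\bibitem{bf} M.~Brill and F.~Fischer. The price of neutrality for the ranked pairs
method. In \emph{AAAI}, 2012.

\bibitem{quick} C.~Cachin, J.~Mi\'ci\'c, N.~Steinhauer, and L.~Zanolini. Quick order
fairness. In \emph{Financial Cryptography}, 2022.

\bibitem{nseth} M.~Carmosino, J.~Gao, R.~Impagliazzo, I.~Mihajlin, R.~Paturi, and
S.~Schneider. Nondeterministic extensions of the strong exponential time hypothesis
and consequences for non-reducibility. In \emph{ITCS}, 2016.

\bibitem{dm} B.~Dushnik and E.~W. Miller. Partially ordered sets.
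\emph{Amer. J. Math.}, 1941.

\bibitem{dkns} C.~Dwork, R.~Kumar, M.~Naor, and D.~Sivakumar. Rank aggregation
methods for the web. In \emph{WWW}, 2001.

\bibitem{fm} T.~Feder and R.~Motwani. Clique partitions, graph compression and
speeding-up algorithms. \emph{J. Comput. Syst. Sci.}, 1995.

\bibitem{flash} J.~He, W.~Qiu, Y.~Liu, S.~Zhuo, and K.-Y. Lam. Breaking cycles for
scalable fair ordering in blockchain systems. arXiv:2609.00837, 2026.

\bibitem{ip} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT.
\emph{J. Comput. Syst. Sci.}, 2001.

\bibitem{im} P.~Indyk and R.~Motwani. Approximate nearest neighbors: towards removing
the curse of dimensionality. In \emph{STOC}, 1998.

\bibitem{kahn} A.~B. Kahn. Topological sorting of large networks.
\emph{Commun. ACM}, 1962.

\bibitem{themis} M.~Kelkar, S.~Deb, S.~Long, A.~Juels, and S.~Kannan. Themis: fast,
strong order-fairness in Byzantine consensus. In \emph{CCS}, 2023.

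\bibitem{aequitas} M.~Kelkar, F.~Zhang, S.~Goldfeder, and A.~Juels. Order-fairness
for Byzantine consensus. In \emph{CRYPTO}, 2020.

\bibitem{kls} A.~Kiayias, N.~Leonardos, and Y.~Shen. Ordering transactions with
bounded unfairness: definitions, complexity and constructions. In \emph{EUROCRYPT},
2024.

\bibitem{mnr} A.~Marchetti-Spaccamela, U.~Nanni, and H.~Rohnert. Maintaining a
topological order under edge insertions. \emph{Inf. Process. Lett.}, 1996.

\bibitem{mcgarvey} D.~C. McGarvey. A theorem on the construction of voting paradoxes.
\emph{Econometrica}, 1953.

\bibitem{herring} M.~Putnik and J.~Decouchant. Herring: parallel batch-order-fairness
on DAG-based blockchain consensus. arXiv:2605.23648, 2026.

\bibitem{rg} G.~Ramseyer and A.~Goel. Fair ordering in replicated systems via
streaming social choice. arXiv:2304.02730, 2023.

\bibitem{rv} L.~Roditty and V.~Vassilevska Williams. Fast approximation algorithms
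for the diameter and radius of sparse graphs. In \emph{STOC}, 2013.

\bibitem{svx} K.~Sornat, V.~Vassilevska Williams, and Y.~Xu. Fine-grained complexity
and algorithms for the Schulze voting method. In \emph{EC}, 2021. arXiv:2103.03959.

\bibitem{tarjan} R.~Tarjan. Depth-first search and linear graph algorithms.
\emph{SIAM J. Comput.}, 1972.

\bibitem{tideman} T.~N. Tideman. Independence of clones as a criterion for voting
rules. \emph{Social Choice and Welfare}, 1987.

\bibitem{condorcet} M.~A. Vafadar and M.~Khabbazian. Condorcet attack against fair
transaction ordering. In \emph{AFT}, 2023.

\bibitem{williams} R.~Williams. A new algorithm for optimal 2-constraint satisfaction
and its implications. \emph{Theor. Comput. Sci.}, 2005.

\bibitem{zt} T.~M. Zavist and T.~N. Tideman. Complete independence of clones in the
ranked pairs rule. \emph{Social Choice and Welfare}, 1989.

\end{thebibliography}
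\end{document}
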